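# Parameterized Nash Equilibria in 2-Connected Game Networks with a One-Bit Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of identical players who start in the same state, observe $k$ neighbours, and have LTL objectives about what they observe. Bouyer, Markey and Vester sought one pure strategy that forms a Nash equilibrium for any number of players, and proved that its existence is undecidable in general. We show that the problem is 3EXPTIME-complete over all 2-connected regular networks of degree $k\ge2$ whose ports are permutations, provided each player can show one payoff-irrelevant bit per step. The possible outcomes form an effectively $\omega$-regular set. The strategy uses unbounded memory, but knows neither the size nor the shape of the network. On one-way rings where each player sees the state of his predecessor, the same criterion characterizes the ultimately periodic outcomes achievable at every size. There no signal is needed, but the strategy may depend on the size. In contrast, existence of a symmetric equilibrium is undecidable on each fixed ring with at least three players.

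## 1 Introduction

**Games with identical players.** Devices in a network often run the same program, see only a few other devices, and pursue their own goals. Such a program is stable if no device gains by abandoning it. Bouyer, Markey and Vester [6] model this situation by *symmetric game networks*, in which every player moves in a private copy of one arena. Stable programs are the symmetric Nash equilibria of these games.

**Parameterized synthesis.** A program is usually written before the network is known. A stated target of [6] was therefore to synthesize one strategy that is an equilibrium for any number of players. That problem is undecidable in their model. So is existence of an equilibrium for a fixed number of players. Their algorithms need both a fixed network and a bound on memory.

There are two obstacles. The players able to punish a deviator may hear of the deviation only after a time that grows with the network. Moreover, they may not know whom to punish, since the deviator can pretend to relay an alarm from a part of the network that does not exist.

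**Our contributions.** Strategies are pure throughout, and all players start in the same state. Networks are regular and their ports are permutations (Definition 2). We define an effectively $\omega$-regular set of *enforceable* paths, which does not depend on any network, and prove the following.

- Suppose that each player observes $k\ge2$ others and has a one-bit signal. A path is enforceable if, and only if, it is the outcome of a single strategy that is an equilibrium in every 2-connected network. Parameterized synthesis is thus 3EXPTIME-complete, with no bound on memory. The same holds, with the same answer, for every class of 2-connected networks of unbounded girth, such as one-way tori (Theorem 6).
- This characterization fails on one-way rings. It is recovered for ultimately periodic paths when the players know the size and see the state of their predecessor. No signal is then needed, and linear memory suffices (Theorem 7).
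- On each fixed ring with at least three players, existence of a symmetric equilibrium is undecidable, with or without the signal (Theorem 1).

The main step is Lemma 5. A deviation breaks the symmetry of an anonymous network so thoroughly that the other players can reconstruct the whole network and locate the deviator, whatever lies he tells. They all finish doing so in the same round.

**Related work.** Parameterized synthesis for cooperating processes is undecidable already on token rings [11]. Ehlers and Finkbeiner [9] decide symmetric synthesis for fixed rotation-symmetric architectures with full information, and prove it undecidable for a pipeline of two identical processes. The latter result is the closest to Theorem 1, but its specification can read the intermediate signal, which our objectives cannot. Concurrent parameterized games [3] oppose one player to an unknown number of opponents. Decidability results for equilibria with imperfect monitoring [4, 5] concern a fixed set of players who share a public signal or see the global state.

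We borrow several ideas. The role of 2-connectivity in identifying a deviator goes back to Renault and Tomala [15], for a known network with named players. Exchanging complete views is standard in anonymous networks [16]. Rational agents can exploit an unknown size by impersonating several agents [1]. Our defence uses the fact that all observers of a player see the same signal, a feature also exploited in Byzantine consensus [12]. We use the complexity results on delay games of [13, 14], and Lemma 4 adapts the pumping method of [10, 13].

## 2 Symmetric games on networks

### 2.1 Definitions

Positions in words start at $0$. A map $h\colon\Sigma^\omega\to\Delta^\omega$ has *delay* $d\geq1$ if $h(x)(t)$ depends only on the letters $x(s)$ with $s\le t-d$. In particular, its first $d$ output letters are constant. Delays add up under composition.

**Definition 1.** A *template* of degree $k$ consists of:

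- an *arena*, which is a finite directed graph without dead ends, with state set $Q$ and an initial state;
- an *observation function* $o\colon Q\to O$;
- LTL formulas $\varphi_1,\dots,\varphi_p$ over $Q\times O^k$.

A *path* is an infinite sequence of states that can be visited after the initial state. We write $X$ for the set of paths. For $x\in X$ and $y=(y_1,\dots,y_k)\in X^k$, the payoff $\mathrm{pay}(x,y)$ is the largest $i$ such that $(x,o(y_1),\dots,o(y_k))\models\varphi_i$, or $0$ if there is none. The template is *Boolean* if $p=1$.

**Definition 2.** A *network* of degree $k$ is a finite set $V$ of players with permutations $s_1,\dots,s_k$ of $V$, called *ports*, such that $v,s_1(v),\dots,s_k(v)$ are distinct for every $v$.

Player $v$ observes his *neighbours* $s_j(v)$, and we draw an edge from $v$ to each of them. Distances refer to these directed edges. The *girth* is the length of a shortest directed cycle. The network is *2-connected* if it is strongly connected and remains so after deleting any one player.

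**Example.** By König's edge-colouring theorem, every simple digraph with all in-degrees and out-degrees equal to $k$ can be given such ports. For $k\ge2$, two classes of 2-connected networks with unbounded girth are the one-way tori $\mathbb Z_n^k$, and the cycles $\mathbb Z_n$ with $s_j(v)=v-j$ and $n>k$. The *ring* of size $n\ge2$ is $\mathbb Z_n$ with the single port $v\mapsto v-1$. It is not 2-connected when $n\ge3$.

The players move synchronously, each in his own copy of the arena. A player who follows $x$ while his neighbours follow $y$ receives $\mathrm{pay}(x,y)$. In the game *with signal*, each player also chooses a bit at every step. This bit is seen by those who observe him, and affects neither moves nor payoffs. In the game *without signal*, the bit is always $0$.

A *strategy* is a map of delay $1$ from words over $(O\times\{0,1\})^k$ to paths annotated with bits. The player's own past need not be an argument, since the strategy determines it. A profile is a *Nash equilibrium* if no player gains by following another annotated path while the others keep their strategies. It is *symmetric* if all players use the same strategy. They then all follow the same path, which does not depend on the network. We call it the *outcome*.

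**Remark.** Boolean templates give symmetric game networks in the sense of [6]. Fix a player $v_0$, and let $\gamma_v$ be a permutation of $V$ that sends $v_0$ to $v$ and each $s_j(v_0)$ to $s_j(v)$. The maps $\gamma_v\gamma_u^{-1}$ form a symmetric representation. The signal is obtained by doubling the arena.

**Problem (Parameterized synthesis for a class $\mathcal F$ of networks).** Given a template and an LTL formula $\psi$ over $Q$, is there one strategy that forms a symmetric Nash equilibrium in every network of $\mathcal F$, and whose outcome satisfies $\psi$?

On a ring, when $o$ is the identity, a strategy is a map $f$ of delay $1$ on annotated paths. The outcome is given by its unique fixed point, and $f^j(x)$ agrees with that fixed point on the first $j$ positions. If the ring has size $m+1$ and one player follows $x$, then his neighbour follows $f^m(x)$.

**Example.** A device may stay idle, or take one of two channels forever. It wins if it takes a channel and its first neighbour never takes the other one. We want an equilibrium in which everybody stays idle.

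On the ring of size $m+1$, the map $f^m$ must exchange the two channels. Then $f^{2m}$ preserves them. So no strategy works at both sizes $m+1$ and $2m+1$, even with a signal. Theorem 6 will nevertheless give one strategy, using the signal, that works on all two-dimensional tori, whose rows are such rings.

## 3 Our results

### Undecidability with a fixed number of players

We first show that networks cannot be handled one at a time.

**Theorem 1.** *Fix $n\ge3$. Existence of a symmetric Nash equilibrium on the ring of size $n$ is undecidable, with or without signal, for Boolean templates where $o$ is the identity.*

*Proof.* Let $m=n-1\ge2$. Given a finite set $T$ of tiles and relations $\mathrm{Hor},\mathrm{Ver}\subseteq T^2$, it is undecidable whether some $\theta\colon\mathbb N^2\to T$ satisfies $(\theta(p,t),\theta(p+1,t))\in\mathrm{Hor}$ and $(\theta(p,t),\theta(p,t+1))\in\mathrm{Ver}$ for all $p,t$ [2]. Call the elements of $\Gamma=T\cup\{\bot,\bot'\}$ *labels*, and put
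$$E=\mathrm{Ver}\cup(T\times\{\bot\})\cup(\{\bot,\bot'\}\times\{\bot'\}).$$

*The template.* The paths of the arena spell, bijectively, the following words:

- the *idle* word $\square^\omega$;
- the *rows* $\square^t\,a_0\,{*}^{m-1}a_1\,{*}^{m-1}\cdots$;
- the *probes* $\square^t\,a_0\,{*}^{m-1}\cdots a_p\,{*}^{m-1}\,\#\,e\,e'\,{*}\,d_1\,{*}\,d_2\cdots{*}\,d_J\,{*}^\omega$.

Here $t\ge0$ is the *start*, the $a_i$ are labels, and $e,e',d_i\in\{0,1,2\}$. The places of the digits $d_i$ are called *slots* and are indexed by $\mathbb Z_m\times\Gamma$. Slot $(r,a)$ is *closed* if $t\equiv r+1\pmod m$ and $(a,a_p)\notin E$, and its digit must then be $0$. The *own slot* of a probe is $(t\bmod m,a_p)$, which is open since $m\geq2$. A finite arena suffices, as it need only remember $t\bmod m$, the last label and a bounded counter.

Say that $y$ is a *correct answer* to $x$ in the following cases.

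1. Both are idle.
2. The path $x$ starts at $0$, and $y$ is a row of tiles starting at $m$.
3. The path $x$ starts at $t\ge1$, and $y$ starts at $t+m$ and has as many labels as $x$. If $x$ is a probe, then $y$ repeats $e$, $e'$ and the digit in the own slot of $x$, in the same places.

In cases 2 and 3 we also require that $y$ contain no $\bot$, and that consecutive labels of $y$ that are both tiles satisfy $\mathrm{Hor}$. A player following $x$ wins if his neighbour's path is neither equal to $x$ nor a correct answer to $x$. This is expressible in LTL. In a symmetric profile, every player loses.

*From a tiling to an equilibrium.* The strategy $f$ ignores signals and sends $0$. It maps the idle path to itself, and every path starting at $0$ to the row $\theta(\cdot,1)$ starting at $1$. A path starting at $t\ge1$ is copied one step later, with two changes. First, its $p$th label $a$ becomes $\theta(p,t+1)$ if $a=\theta(p,t)$, becomes $\bot$ if $a$ is another tile, and becomes $\bot'$ otherwise. Second, slots that are closed in the copy receive $0$.

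Since $m\ge2$, the $p$th label of $f^m(x)$ is $\theta(p,t+m)$ or $\bot'$. If $x$ is a probe with $t\geq1$, its own slot is open in $f(x)$ because labels change according to $E$. That slot is also open in $f^j(x)$ for $2\le j\le m$, because $t+j\not\equiv t+1\pmod m$. So $f^m(x)$ is always a correct answer, and no deviation wins.

*From an equilibrium to a tiling.* Let $f$ be an equilibrium. If $x$ is idle, with any signals, then so is $f^m(x)$. By iteration, the outcome is idle. If $x$ starts at $t$, then $f^m(x)$ is still idle at position $t$, so its path differs from that of $x$. Hence $f^m(x)$ is always a correct answer.

We use the following consequence of delay $1$: if $x,x'$ first differ at position $i$, and $f^m(x),f^m(x')$ differ at $i+m$, then $f(x),f(x')$ first differ at $i+1$.

Let $x$ be an annotated row starting at $t\ge1$, with label $a$ at position $i$. We claim that $f(x)$ has a label $b$ at position $i+1$, with $(a,b)\in E$.

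Consider the probes that agree with $x$, signals included, before position $i+m$, have $\#$ there, and send $0$ from there on. Vary $e$ and $e'$. The images under $f$ split three ways at position $i+m+2$, and each branch splits three ways again at the next position. A signal has only two values, so a three-way split involves at least two different arena moves. At any place other than $e$, one of two different moves is followed by a forced $*$. The images therefore have $\#$ at position $i+m+1$, and a last label $b$ at position $i+1$. They share this label with $f(x)$.

Now vary the digit in the own slot of the probe. The images split three ways in the same slot, so it is open in them. Their start is congruent to $i+1$, hence to $t+1$, modulo $m$. Thus $(a,b)\in E$, which proves the claim.

Take a row $x_0$ starting at $0$, and put $x_j=f^j(x_0)$. Then $x_m$ is a row of tiles starting at $m$. Suppose that $x_j$ is a row of tiles starting at $j\ge m$. The path $x_{j+1}$ is idle before position $j+1$. By the claim, it is a row starting at $j+1$ whose labels are $E$-successors of those of $x_j$. It is also an image under $f^m$, so it contains no $\bot$ and respects $\mathrm{Hor}$. The rows $x_m,x_{m+1},\dots$ form a tiling. ∎

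### From equilibria to delay games

For a payoff value $c$, let
$$R_c=\{(z,y)\in O^\omega\times X^k\mid \mathrm{pay}(x,y)\le c\text{ for all }x\in X\text{ with }o(x)=z\}.$$
A *$d$-reply* for $c$ is a map of delay $d$ whose graph lies in $R_c$. A finite word $w$ over $Q^k$ is an *opening* for $c$ if, for every $d$, there is a $d$-reply all of whose outputs begin with $w$. For a path $\pi$, write $\bar\pi=(\pi,\dots,\pi)\in X^k$.

**Definition 3.** A path $\pi$ is *enforceable* if, for $c=\mathrm{pay}(\pi,\bar\pi)$, we have $(o(\pi),\bar\pi)\in R_c$ and every finite prefix of $\bar\pi$ is an opening for $c$.

**Lemma 2.** *Suppose that networks of arbitrarily large girth have Nash equilibria, symmetric or not and with or without signal, in which every player follows $\pi$. Then $\pi$ is enforceable.*

*Proof.* Take such an equilibrium in a network of girth greater than $d$, and fix a player $v$. For $z\in O^\omega$, replace $v$ by a source that shows $z$, together with the signals that $v$ sends in the equilibrium. Let $h(z)$ be the resulting paths of his neighbours.

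Information crosses one edge per step, and the distance from each $s_j(v)$ to $v$ is at least $d$. So $h$ has delay $d$. Its graph lies in $R_c$, for $c=\mathrm{pay}(\pi,\bar\pi)$, because $v$ has no profitable deviation. Finally $h(o(\pi))=\bar\pi$, so all outputs of $h$ begin with the first $d$ letters of $\bar\pi$. As $d$ is arbitrary, the lemma follows. ∎

We use two results of Klein and Zimmermann on the following question: given $L\subseteq(\Sigma\times\Delta)^\omega$, is there, for every $d$, a map of delay $d$ with graph in $L$?

- If $L$ is given by a deterministic parity automaton, the question is in EXPTIME [13].
- If $L$ is given by an LTL formula, with letters being valuations of propositions, it is 3EXPTIME-complete [14].

In their terminology, such a map is a winning strategy of Player I in a delay game with constant lookahead. These games are determined, so our question is the complement of theirs.

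**Proposition 3.** *The enforceable paths form an effectively $\omega$-regular set. For each $k\ge1$, deciding whether one of them satisfies $\psi$ is 3EXPTIME-complete. Hardness holds for Boolean templates, with $o$ the identity and $\psi=\mathrm{true}$.*

*Proof.* The complement of $R_c$ has a nondeterministic Büchi automaton of exponential size, which guesses $x$. So $R_c$ has a deterministic parity automaton $\mathcal A_c$ of doubly exponential size. Let $P(w)$ be the set of states that it reaches on the pairs $(z,w)$ with $|z|=|w|$.

Call a set $P$ of states *safe* if, for every $d$, there are maps $h_q$ ($q\in P$) of delay $d$, with the same first $d$ output letters, such that the graph of $h_q$ is accepted from $q$. This is an instance of the question above, in which the first input letter also selects $q$. It can thus be decided in triply exponential time.

We claim that $w$ is an opening if, and only if, $P(w)$ is safe. Given the maps $h_q$, we obtain a $d$-reply by producing $w$ and then applying $h_q$ for the state $q$ reached. Conversely, take a $(d+|w|)$-reply whose outputs begin with $w$. For each $q\in P(w)$, fix an input prefix of length $|w|$ leading to $q$, and let $h_q$ be the residual map.

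The subset construction computes $P(w)$. Combining it with the other conditions of Definition 3 and with $\psi$, for each $c$, gives a Büchi automaton of triply exponential size. This proves regularity and the upper bound.

For hardness, let $\varphi$ be an LTL instance of the question above, with $r$ input and $r$ output propositions. In the arena, a player may stay idle, or leave the idle state for good. He then chooses one data bit per step, while the arena counts modulo $r$.

Let $x$ be his path and $y_1$ that of his first neighbour. From the position where $y_1$ leaves the idle state, cut the data bits of $x$ and $y_1$ into groups of $r$, reading idle as $0$. This gives an input word and an output word. The player loses exactly when $x=y_1$, or when both paths leave the idle state and these two words satisfy $\varphi$. This objective has an LTL formula of polynomial size. Every path $\pi$ has $c=0$.

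Suppose that $\varphi$ is a positive instance. Consider the map that stays idle until $D\geq d$ steps after its input has left the idle state, and then applies a map of delay $d$ for $\varphi$ on all $k$ components. It is a $d$-reply beginning with $D$ idle letters. So the idle path is enforceable.

Conversely, if some path is enforceable, there is a $dr$-reply for every $d$. Consider its first component. It maps the idle path to itself, so its first letter is idle. On an input path that leaves the idle state at once, it must therefore leave the idle state at some position $t$. Fix the input before $t$, and let the remaining data bits vary. This gives a map of delay $d$ whose graph satisfies $\varphi$. ∎

One bit per step is too little to forward all observations of a deviator. We shall forward short summaries of long blocks instead.

Fix $c$. The *effect* of a pair $(z,w)$ of nonempty words of equal length, from a state $q$ of $\mathcal A_c$, consists of $q$, the greatest priority seen, and the state reached. The *type* of $w$ is the set of these effects, over all $q$ and $z$. Types form a finite semigroup under concatenation. Let $B$ exceed its size.

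Given a concatenation $w$ of $B$ nonempty pieces, two of its $B$ prefixes that end a piece have the same type. So $w$ has a *pumping decomposition* $w=w'w''w'''$ at boundaries of pieces, where $w'$ and $w''$ are nonempty and all words $w'(w'')^jw'''$ have the type of $w$.

A *block strategy* of length $L$ from $q$ produces words $w_0,w_1,\dots$ of length $L$ against inputs $z_0,z_1,\dots$ of length $L$. The blocks $w_0,w_1$ are fixed, $w_{i+2}$ depends only on $z_0,\dots,z_i$, and the resulting pair of infinite words is accepted from $q$.

**Lemma 4.** *Let $ww_0w_1$ be an opening with $|w_0|=|w_1|=L$, and let $q\in P(w)$.*

1. *One can compute a finite-state block strategy from $q$ that begins with $w_0,w_1$.*
2. *This strategy can be* stretched*: each $w_i$ may be replaced by a word $W_i$ of the same type, the input being cut into words $Z_i$ with $|Z_i|=|W_i|$. The result is still accepted from $q$, and $w_{i+2}$ depends only on the effects of $(Z_0,W_0),\dots,(Z_i,W_i)$ along the run.*

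*Proof.* Take a $2L$-reply whose outputs begin with $ww_0w_1$, and fix an input prefix of length $|w|$ leading to $q$. What remains is a block strategy. Block strategies beginning with $w_0,w_1$ are the winning strategies of an $\omega$-regular game, so a finite-state one can be computed [7].

To stretch it, observe that the effect of $(Z_i,W_i)$ belongs to the type of $w_i$. Feed the strategy with the least $z_i$ such that $(z_i,w_i)$ has that effect. The two runs then have the same states between blocks and the same greatest priority in each block. So both accept. ∎

### Identifying the deviator in an unknown network

Fix a path $\pi$. The *exchange* is the following protocol, in the game with signal. Time is divided into rounds $0,1,2,\dots$. The *message* of a player in a round is the word over $O\times\{0,1\}$ that he shows during it.

An *honest* player follows $\pi$. In round $r$, his signals encode injectively all the messages of his $k$ neighbours in the rounds before $r$, listed by port. The round lengths are fixed in advance, and grow fast enough for this encoding. They do not depend on the network.

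When everybody is honest, all players send the same messages, which we call *nominal*. A *run* consists of a 2-connected network, a player $u$ who sends arbitrary messages, and the resulting messages of the other players, who are honest. Let $\tau(v)\in\mathbb N\cup\{\infty\}$ be the first round in which the message of $v$ is not nominal. For players of the same run or of different runs, write $v\sim_r v'$ if their messages agree in rounds $0,\dots,r$.

**Lemma 5.** *Consider two runs, on networks $V,V'$ with deviators $u,u'$, and players $g\ne u$ and $g'\ne u'$. Suppose that $\tau(u)$ is finite and that $g\sim_r g'$ for $r=\tau(u)+2|V|$. Then $\tau(u)=\tau(u')$, and there is a port-preserving bijection $V\to V'$ that sends $g$ to $g'$ and $u$ to $u'$.*

*Proof.* For honest players $v,v'$, injectivity of the encoding gives
$$\tau(v)=1+\min_j\tau(s_j(v)),\qquad v\sim_t v'\ \Longrightarrow\ s_j(v)\sim_{t-1}s_j(v').\tag{1}$$
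The first equation implies $\tau(v)=\tau(u)+\mathrm{dist}(v,u)$, and likewise in the second run.

*Messages become identifiers.* Within one run,
$$v\sim_t v'\ \text{ and }\ \tau(v)\le t\quad\Longrightarrow\quad v=v'.\tag{2}$$
Indeed $\tau(v)=\tau(v')$, so both players are at the same distance from the deviator. We use induction on this distance. If it is $0$, both are the deviator. Otherwise, choose $j$ with $\tau(s_j(v))=\tau(v)-1$. By (1) and induction, $s_j(v)=s_j(v')$. Since $s_j$ is a permutation, $v=v'$.

*Exploring both networks together.* Put $n=|V|$ and $T=\tau(u)+n$, so that $\tau(v)<T$ for all $v\in V$. Let $A_0=\{(g,g')\}$. Obtain $A_{l+1}$ from $A_l$ by adding the pairs $(s_j(v),s_j(v'))$, for all ports $j$ and all $(v,v')\in A_l$ with $v\ne u$ and $v'\ne u'$.

By (1), each pair $(v,v')\in A_n$ satisfies $v\sim_T v'$, and hence $\tau(v)=\tau(v')<T$. By (2), applied in each run, $A_n$ is a partial bijection. It has at most $n$ elements, so the increasing sequence $(A_l)$ has already stabilized. Write $A=A_n$.

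*The deviations start together.* Suppose that $\tau(u')<\tau(u)$. Then $u'$ is not in the range of $A$, because $\tau\ge\tau(u)$ on $V$. Every player in that range has all his neighbours in the range, except possibly the partner of $u$. This partner, if he exists, is neither $g'$ nor $u'$. By 2-connectivity, some walk from $g'$ to $u'$ avoids him. That walk stays in the range of $A$, a contradiction.

The case $\tau(u)<\tau(u')$ is excluded in the same way, using the domain of $A$. So $\tau(u)=\tau(u')$. For $(v,v')\in A$, it follows that $v=u$ if, and only if, $v'=u'$.

*The networks coincide.* By 2-connectivity, every player of $V$ is reached from $g$ by a walk that avoids $u$, except possibly at its end. The same holds in $V'$. So $A$ is a bijection $\phi\colon V\to V'$, and $\phi(u)=u'$. The bijections $\phi\circ s_j$ and $s_j\circ\phi$ agree outside $u$, hence also at $u$. ∎

### Decidability with a parameterized number of players

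**Theorem 6.** *Let $k\ge2$, and consider games with signal. Let $\mathcal F$ be any class of 2-connected networks of degree $k$ with unbounded girth, for instance the class of all 2-connected networks of degree $k$. For every template and path $\pi$, the following are equivalent.*

1. *One strategy, with outcome $\pi$, forms a symmetric Nash equilibrium in every 2-connected network of degree $k$.*
2. *Every network of $\mathcal F$ has a Nash equilibrium in which all players follow $\pi$.*
3. *The path $\pi$ is enforceable.*

*Parameterized synthesis for $\mathcal F$ is 3EXPTIME-complete, and its answer does not depend on $\mathcal F$. On positive instances, a computable strategy can be constructed.*

In item 2, the strategies may depend on the network and on the identity of the player. For outcomes common to all players and all networks of $\mathcal F$, this extra knowledge is therefore of no use.

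*Proof.* Item 1 implies item 2, which implies item 3 by Lemma 2. Let $\pi$ be enforceable, with $c=\mathrm{pay}(\pi,\bar\pi)$. We describe a strategy in two phases. On histories where the description does not apply, it makes some fixed legal move.

*First phase.* Player $g$ takes part honestly in the exchange. At the end of round $r$ he looks for an *explanation*. This is a run on some 2-connected network $V'$ with deviator $u'$, together with a player $g'\ne u'$, such that
$$r=\tau(u')+2|V'|\qquad\text{and}\qquad g'\sim_r g.$$
Only networks with at most $r/2$ players and messages up to round $r$ matter, so the search is finite. If he finds an explanation, he enters the second phase.

Consider an actual 2-connected network $V$ with $n$ players, in which everybody except possibly $u$ follows the strategy.

Suppose first that all messages of $u$ are nominal. Then so are all other messages. No explanation is ever found, since it would have $\tau(g')\le r$. The other players follow $\pi$, and $u$ shows $o(\pi)$. As $(o(\pi),\bar\pi)\in R_c$, he receives at most $c$. This also shows that the outcome of the strategy is $\pi$.

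Suppose now that $\tau(u)$ is finite. Until some honest player changes phase, the play is a prefix of a run. Apply Lemma 5, with an explanation as the first run and the actual one as the second. It shows that every explanation is correct: it is found in round $\tau(u)+2n$, and describes $(V,g,u)$ up to isomorphism. In that round, the actual run is itself an explanation for every honest player.

So all honest players change phase simultaneously. Each then knows $n$, his distance to $u$, a port leading closer to $u$, and the index $j$, if any, for which he is $s_j(u)$.

*Second phase.* Let $w$ be the prefix of $\bar\pi$ played so far, and let $w_0,w_1$ be the next two factors of $\bar\pi$ of length $B$. The players who observe $u$ know the state $q\in P(w)$ that $\mathcal A_c$ has reached on $w$ and the observations of $u$. Lemma 4 provides a block strategy from each state of $P(w)$, beginning with $w_0,w_1$. All players use the same choice of these strategies.

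Using pumping decompositions, stretch all blocks of length $B$ to a common length $\Lambda=B+M\cdot B!$. The *summary* of a word $Z\in O^\Lambda$ lists its effect against each stretched block, from each state. A summary or a state can be written with $\beta$ bits, where $\beta$ does not depend on $M$. Choose the least $M$ with $\Lambda\ge n\beta$.

Time is now divided into periods of length $\Lambda$. Let $Z_i$ be the observation of $u$ in period $i$. The honest players spread $q$ in period $0$, and the summary of $Z_i$ in period $i+1$, as follows. Players at distance $1$ from $u$ know this value, and signal it during the first $\beta$ steps. A player at distance $l\ge2$ hears it from a neighbour at distance $l-1$, and repeats it during the $l$th group of $\beta$ steps. The signals of $u$ are ignored.

By the end of period $i+1$, every honest player can compute the block $W_{i+2}$ of the stretched strategy from $q$. The blocks $W_0,W_1$ do not depend on $q$. Player $s_j(u)$ follows the $j$th component of $W_0W_1\cdots$, and the other honest players continue along $\pi$.

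By Lemma 4, the observations of $u$ and the word $wW_0W_1\cdots$ form a pair in $R_c$. So the prescribed moves are legal, and $u$ receives at most $c$. This proves item 1.

Parameterized synthesis for $\mathcal F$ thus has a solution exactly when some enforceable path satisfies $\psi$. Proposition 3 gives the complexity. It also provides an ultimately periodic witness, for which every step above is computable. ∎

### Rings without a signal

On a ring, a deviator can imitate a relay perfectly, and the two-channel example shows that the size cannot be ignored. Once it is known, neither identification nor a signal is needed. The time at which a player first leaves the outcome can serve as a hop counter.

**Theorem 7.** *Let $k=1$, let $o$ be the identity, and consider games without signal. An ultimately periodic path is the outcome of a symmetric Nash equilibrium on every ring if, and only if, it is enforceable. The strategy for size $n$ can then be computed, and has $O(n)$ memory states for a fixed template and path. Deciding whether some path satisfying $\psi$ is such an outcome on every ring is 3EXPTIME-complete.*

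*Proof.* By Lemma 2, enforceability is necessary for arbitrary paths. A nonempty $\omega$-regular set contains an ultimately periodic word. By Proposition 3, it therefore suffices to treat an ultimately periodic enforceable path $\pi$, with payoff $c$.

For each $m\ge2$, we construct a map $f\colon X\to X$ of delay $1$ such that $f(\pi)=\pi$ and $(x,f^m(x))\in R_c$ for all $x$. This is an equilibrium at size $m+1$. For size $2$, use the square of the map built for $m=2$.

*Shifting.* Write $\pi=ua^\omega$ with $|u|=|a|=\ell$. The path $\pi$ and the run of $\mathcal A_c$ on $(\pi,\pi)$ are ultimately periodic, and types form a finite semigroup. We can thus choose $\ell$ so that:

- $u$ and $a$ end in the same arena state;
- $\mathcal A_c$ reaches the same state on $(u,u)$ and on $(ua,ua)$;
- $a$ and $aa$ have the same type.

Cut all words into *chunks* of length $\ell$. For $x=ux'$, put $Sx=uax'$. Then $x$ is a path if, and only if, $Sx$ is. For words $x,y$ beginning with $u$,
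$$(x,y)\in R_c\iff(Sx,Sy)\in R_c.\tag{3}$$
For $x\ne\pi$, let $t(x)\ge0$ be the index of the first chunk where $x$ differs from $\pi$. When $t(x)\ge1$, we have $t(Sx)=t(x)+1$.

*Stretching.* We have $P(ua^j)=P(ua)$ for all $j\ge1$. For each $q\in P(u)\cup P(ua)$, Lemma 4 gives a finite-state block strategy with blocks of $B$ chunks, beginning with $w_0=w_1=a^B$. Stretch it as follows.

Put $W_0=a^{m-1}$. For $i\ge1$, if $w_i=a^jw'$ with $j\ge1$ maximal, put $W_i=a^{jm}w'$. Otherwise take a pumping decomposition of $w_i$ along chunks, and put $W_i=w'(w'')^mw'''$.

Each $W_i$ has the type of $w_i$. For $i\ge1$, it has between $m$ and $mB$ chunks, and its number of leading chunks equal to $a$ is divisible by $m$.

*The strategy.* Put $f(\pi)=\pi$. For $x\ne\pi$ and $t=t(x)$, put
$$f(x)=\begin{cases}Sx&\text{if }t\not\equiv0\pmod m,\\ ua^t\,W_1W_2\cdots&\text{if }t\equiv0\pmod m.\end{cases}$$
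In the second case, the stretched strategy starts from the state reached on the first $t+1$ chunks of $(x,\pi)$, and reads the rest of $x$. The block $W_0$ is omitted from the output, so the reply is produced $m-1$ chunks early. In this case Lemma 4 gives
$$(x,S^{m-1}f(x))\in R_c.\tag{4}$$
In particular, $f(x)$ is a path. By the divisibility property, either $f(x)=\pi$ or $t(f(x))\equiv1\pmod m$.

We check that $f$ has delay $1$. In both cases $f(x)$ agrees with $\pi$ through chunk $t$, after which the case is known. The shift needs only the preceding input chunk. In the second case, while $Z_i$ is being read, $w_i$ and $w_{i+1}$ are known. The output is $m-1$ chunks ahead, so it lies within $W_iW_{i+1}$.

The memory holds a bounded amount of data and one counter. The counter records the chunk index modulo $m$ before the deviation, and the position in $Z_i$ after it. This gives $O(m)$ states.

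*Correctness.* Let $x\ne\pi$, and choose $b\in\{0,\dots,m-1\}$ with $t(x)+b\equiv0\pmod m$. The first $b$ applications of $f$ are shifts. The next one produces $x'=f(S^bx)$, and the remaining $m-1-b$ are shifts again, where $S\pi=\pi$. Hence $f^m(x)=S^{m-1-b}x'$, and (4) gives
$$(S^bx,\,S^bf^m(x))=(S^bx,\,S^{m-1}x')\in R_c.$$
Applying (3) $b$ times yields $(x,f^m(x))\in R_c$. By the timing of his deviation, a player can choose who computes his punishment, but he cannot avoid it. ∎

**Remark.** Enforceability is sufficient in every 2-connected network, but Theorem 6 proves it necessary only for classes of unbounded girth. Its strategy uses unbounded memory, and we do not know whether the signal can be removed when $k\ge2$. We also assume that a player is seen through the same function $o$ by all his observers. Different functions for different ports would allow incomparable information, the usual source of undecidability in distributed synthesis [8].
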